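# Note on L♮-convex Function Minimization Algorithms: A Telescoping Proof of the Exact Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an L♮-convex function that has a minimizer, Shioura (2006) determined the exact number of iterations of Murota's steepest descent algorithm and showed that Kolmogorov's primal algorithm never takes fewer. This note derives both results from the definition of L♮-convexity. The trajectory and its reflection form a chain, and the proof sums one submodular inequality along that chain.

## 1 Introduction

L♮-convex functions, due to Fujishige–Murota [3], form a basic class of convex functions on the integer lattice; see [7]. They can be minimized by Murota's steepest descent algorithm [8] or by Kolmogorov's more flexible primal algorithm [4]. Shioura [11] proved that the former takes a shortest route to the set of minimizers, and is therefore a best implementation of the latter in number of iterations.

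The purpose of this note is to give a simpler proof of that theorem. No result from the literature is used in the proofs.

### 1.1 L♮-convex Functions

Fix a nonempty finite set $V$ and put $\tilde V=\{0\}\cup V$. We write $\wedge$ and $\vee$ for componentwise minimum and maximum, $\mathbf 1$ for the all-one vector, and $\chi_X$ for the characteristic vector of $X$. The box $[x,y]$ consists of the integer vectors $z$ with $x\le z\le y$.

Given $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty $\operatorname{dom}g=\{p\mid g(p)<+\infty\}$, define a function on $\mathbf Z^{\tilde V}=\mathbf Z\times\mathbf Z^V$ by

$$\tilde g=g\circ\pi,\qquad\text{where }\ \pi(q_0,q)=q-q_0\mathbf 1 .$$

By construction,

$$\tilde g(x+\mathbf 1)=\tilde g(x). \tag{1}$$

The function $g$ is *L♮-convex* when $\tilde g$ is L-convex. In view of (1), this just means that $\tilde g$ is submodular:

$$\tilde g(x)+\tilde g(y)\ge\tilde g(x\wedge y)+\tilde g(x\vee y)\qquad(x,y\in\operatorname{dom}\tilde g). \tag{2}$$

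In particular, $\operatorname{dom}\tilde g$ is then closed under $\wedge$ and $\vee$.

### 1.2 The Two Algorithms and the Theorem

Throughout, $g$ is L♮-convex, $\arg\min g\ne\emptyset$, and $p^\circ\in\operatorname{dom}g$. Put $\rho_p^\pm(X)=g(p\pm\chi_X)-g(p)$ for $X\subseteq V$.

**Murota's steepest descent algorithm**

- **S0:** Start from $p:=p^\circ$.
- **S1:** Compute the minimal minimizer $X^+$ of $\rho_p^+$ and the maximal minimizer $X^-$ of $\rho_p^-$. Take $(\varepsilon,X)=(1,X^+)$ if $\min\rho_p^+\le\min\rho_p^-$, and $(\varepsilon,X)=(-1,X^-)$ otherwise.
- **S2:** Unless $g(p+\varepsilon\chi_X)<g(p)$, output $p$ and stop.
- **S3:** Replace $p$ by $p+\varepsilon\chi_X$ and return to S1.

**Kolmogorov's primal algorithm** differs only in S1. It takes arbitrary minimizers $X^\pm$ of $\rho_p^\pm$, and may select either of $(1,X^+)$ and $(-1,X^-)$ provided that the move strictly decreases $g$. It stops when neither does.

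An *iteration* is an execution of S3, so the final stopping test is not counted. An iteration is *upward* if $\varepsilon=1$ and *downward* if $\varepsilon=-1$. Define

$$d^\pm(q,p)=\max\Big\{0,\ \max_{v\in V}\pm\big(q(v)-p(v)\big)\Big\},\qquad d=d^++d^-,$$

$$\mu=\min\{d(q,p^\circ)\mid q\in\arg\min g\},\qquad K_g^\infty=\sup\{\|p-q\|_\infty\mid p,q\in\operatorname{dom}g\}.$$

**Theorem 1** ([11, Propositions 9, 11 and 12]). *The set $S=\{z\in\arg\min\tilde g\mid z\ge(0,p^\circ)\}$ has a least element $\tilde q^*$. With $p^*=\pi(\tilde q^*)$ and $\alpha^\pm(p)=d^\pm(p^*,p)$, the following hold.*

(i) *Murota's algorithm outputs the minimizer $p^*$, and its number of iterations is exactly*
$$\alpha^+(p^\circ)+\alpha^-(p^\circ)=\mu\le 2K_g^\infty .$$

(ii) *Each upward iteration of Murota's algorithm lowers $\alpha^+$ by one and preserves $\alpha^-$. Each downward iteration lowers $\alpha^-$ by one and preserves $\alpha^+$.*

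(iii) *Kolmogorov's algorithm can stop only at a minimizer, and takes at least $\alpha^+(p^\circ)+\alpha^-(p^\circ)$ iterations.*

The proof in [11] follows the components in which the current vector is farthest from $\tilde q^*$. It relies on an exchange property and an optimality criterion from [7] and on a lemma from [8], and it returns from $\tilde g$ to $g$ through four separate claims. See also Kolmogorov–Shioura [5].

Murota–Shioura [9] obtained the count $\mu$ for arbitrary tie-breaking, and extended it to semi-strictly quasi L♮-convex functions in [10]. The argument, as presented in [10], shows that each iteration lowers the distance to $\arg\min g$ by one. It selects an extremal nearest minimizer and modifies it by exchanges in several cases.

We compare function values instead, and show that the $k$-th iterate is optimal within distance $k$ of the initial vector. Optimality on growing boxes is a known idea. It appears in Bioucas-Dias–Valadão [1] for phase unwrapping, and in [6, Section 6] and [12, Section 8] for descent methods with other neighborhoods. Telescoping submodular inequalities along a chain is familiar from Edmonds' greedy algorithm [2].

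The step that appears to be new is to build the chain by reflecting the trajectory. It lets us treat the whole run at once. No exchange property, optimality criterion, extremal comparison point, or set of farthest components is needed. Since we add inequalities, the argument does not cover the quasi-convex extension in [10].

## 2 Analysis of the Number of Iterations

Section 2.1 proves Theorem 1. Section 2.2 is a supplement, in which the same sum yields Kolmogorov's upper bound.

### 2.1 Analysis of Murota's Algorithm

#### 2.1.1 Steepest Descent for L-convex Functions

The following lemma contains the only application of (2) in the proof of Theorem 1.

**Lemma 2.** *Let $x_0\in\operatorname{dom}\tilde g$, and for $t=1,\dots,k$ let $x_t$ minimize $\tilde g$ over the cube $C_t=[x_{t-1},x_{t-1}+\mathbf 1]$. Then $x_k$ minimizes $\tilde g$ over $[x_0,x_0+k\mathbf 1]$. If each $x_t$ is a minimal minimizer over $C_t$, then $x_k$ is the least minimizer over $[x_0,x_0+k\mathbf 1]$.*

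*Proof.* Since $x_{t-1}\le x_t\le x_{t-1}+\mathbf 1$, we have a chain

$$x_0\le x_1\le\dots\le x_k\le x_{k-1}+\mathbf 1\le x_{k-2}+2\cdot\mathbf 1\le\dots\le x_0+k\mathbf 1 .$$

Call its terms $c_0,\dots,c_{2k}$. Take any $z\in[c_0,c_{2k}]\cap\operatorname{dom}\tilde g$ and put

$$w_i=(z\wedge c_i)\vee c_{i-1}\in[c_{i-1},c_i]\qquad(i=1,\dots,2k).$$

All values below are finite by (1) and (2), and we claim that

$$\tilde g(z\wedge c_i)-\tilde g(z\wedge c_{i-1})\ \ge\ \tilde g(w_i)-\tilde g(c_{i-1})\ \ge\ \begin{cases}\tilde g(x_i)-\tilde g(x_{i-1})&(i\le k),\\ 0&(i>k).\end{cases} \tag{3}$$

The first inequality is (2) for $z\wedge c_i$ and $c_{i-1}$. For $i\le k$, the second holds because $w_i\in C_i$. For $i>k$, put $t=2k+1-i$. Subtracting $(k-t)\mathbf 1$ takes $c_{i-1}$ to $x_t$ and takes $w_i$ into $[x_t,x_{t-1}+\mathbf 1]\subseteq C_t$. Hence $\tilde g(w_i)\ge\tilde g(x_t)=\tilde g(c_{i-1})$ by (1).

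Now sum (3) over $i$. As $z\wedge c_{2k}=z$ and $z\wedge c_0=x_0$, the result is

$$\tilde g(z)-\tilde g(x_0)\ge\tilde g(x_k)-\tilde g(x_0),$$

which is the first assertion.

If $\tilde g(z)=\tilde g(x_k)$, then (3) holds with equality throughout, so $\tilde g(w_i)=\tilde g(x_i)$ for $i\le k$. Minimality of $x_i$ then forces $x_i=w_i\le z\vee x_{i-1}$. Combining these inequalities gives $x_k\le z\vee x_0=z$. □

#### 2.1.2 Steepest Descent for L♮-convex Functions

We pass between $g$ and $\tilde g$ as in [8, 11]. Let $\pi(x)=p$ and $0\le b\le k$. By its definition, $\pi$ restricts to an order-preserving bijection

$$\{z\in[x,x+k\mathbf 1]\mid z(0)=x(0)+b\}\ \longrightarrow\ [\,p-b\mathbf 1,\ p+(k-b)\mathbf 1\,]. \tag{4}$$

Taking the union over $b$, we get

$$\pi\big([x,x+k\mathbf 1]\big)=\{q\mid d(q,p)\le k\}. \tag{5}$$

Lift a run $p_0=p^\circ,p_1,\dots$ of either algorithm by setting $x_0=(0,p^\circ)$ and

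$$x_t=x_{t-1}+\begin{cases}(0,\chi_X)&\text{for an upward iteration},\\ (1,\chi_{V\setminus X})&\text{for a downward iteration}.\end{cases}$$

Then $\pi(x_t)=p_t$. By (4) with $k=1$, the two faces $b=0$ and $b=1$ of the cube $C_t$ represent the upward and the downward moves from $p_{t-1}$, respectively.

For Murota's algorithm, $x_t$ is thus a minimizer of $\tilde g$ over $C_t$. It is a minimal one: the choice of $X^\pm$ makes it minimal within its face, and the face $b=1$ is used only if the face $b=0$ contains no minimizer over $C_t$.

*Proof of Theorem 1.*

[Existence of $\tilde q^*$ and proof of (i)] Consider Murota's algorithm. If it stops, extend the lifted run by repeating its last vector forever. That vector is the least minimizer over its own cube, so Lemma 2 applies for every $k$. By (5), $p_k$ minimizes $g$ over $\{q\mid d(q,p^\circ)\le k\}$. Hence

$$p_k\in\arg\min g\iff k\ge\mu .$$

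The algorithm cannot stop after $k<\mu$ iterations, since then $p_k=p_\mu$. It cannot improve on $p_\mu$, so it takes exactly $\mu$ iterations.

We have $x_\mu\in S$. Every $z\in S$ lies in $[x_0,x_0+k\mathbf 1]$ for some $k\ge\mu$, so $z\ge x_k=x_\mu$ by Lemma 2. Thus $\tilde q^*=x_\mu$ and $p^*=p_\mu$. Finally, $p^*$ is a minimizer with $d(p^*,p^\circ)\le\mu$, and therefore

$$\mu=d(p^*,p^\circ)=\alpha^+(p^\circ)+\alpha^-(p^\circ)\le2K_g^\infty .$$

[Proof of (ii)] Adding a 0-1 vector to $p$ lowers $\alpha^+(p)$ by at most one and does not lower $\alpha^-(p)$. For subtraction the roles are reversed. By (i), the sum $\alpha^++\alpha^-$ falls from $\mu$ to $0$ in $\mu$ iterations, so these estimates are tight in every iteration.

[Proof of (iii)] Suppose that Kolmogorov's algorithm stops at $p$ after $k$ iterations. Then $\min\rho_p^+=\min\rho_p^-=0$. Murota's algorithm started at $p$ would also stop at once, so $p\in\arg\min g$ by (i). Since $x_k\in[x_0,x_0+k\mathbf 1]$, equation (5) gives $k\ge d(p,p^\circ)\ge\mu$. □

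The count $\mu$ used only the first assertion of Lemma 2. The proof therefore also gives the result of [9] that steepest descent takes exactly $\mu$ iterations however ties are broken.

### 2.2 Analysis of Kolmogorov's Algorithm

The value reached by Kolmogorov's algorithm depends only on how many iterations of each kind it has made.

**Proposition 3.** *After $a$ upward and $b$ downward iterations of Kolmogorov's algorithm, in any order, the current vector minimizes $g$ over $[p^\circ-b\mathbf 1,\ p^\circ+a\mathbf 1]$.*

*Proof.* Put $k=a+b$ and lift the run, so that $x_k(0)=b$. By (4), it suffices to show $\tilde g(z)\ge\tilde g(x_k)$ for all $z\in[x_0,x_0+k\mathbf 1]\cap\operatorname{dom}\tilde g$ with $z(0)=b$.

Define $c_i$ and $w_i$ as in Lemma 2. From $z(0)=c_k(0)$ we get $w_i(0)=c_i(0)$ for $i\le k$, and $w_i(0)=c_{i-1}(0)$ for $i>k$. Hence each point of $C_t$ that is compared with $x_t$ in the proof of (3) has the same $0$-th component as $x_t$. Since $x_t$ minimizes $\tilde g$ over that face of $C_t$, (3) remains valid. Summing it proves the claim. □

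Let $\beta^+$ be the least value of $\|q-p^\circ\|_\infty$ among the minimizers $q$ of $g$ over $\{q\mid q\ge p^\circ\}$. Such minimizers exist. Indeed, write $\tilde q^*=(q_0^*,q^*)$. Inequality (2) for $(0,q)$ and $\tilde q^*$ gives $g(q\wedge q^*)\le g(q)$, so it suffices to minimize over the finite box $[p^\circ,q^*]$. Define $\beta^-$ likewise with $q\le p^\circ$. The two situations are symmetric, because $p\mapsto g(-p)$ is also L♮-convex.

**Proposition 4** ([4]; [11, Proposition 5]). *Kolmogorov's algorithm takes at most $\beta^++\beta^-\le2K_g^\infty$ iterations.*

*Proof.* Let $\hat p$ attain $\beta^+$. Suppose that an upward iteration from $p$ to $p'$ follows $a\ge\beta^+$ upward and $b$ downward iterations. Then $p'\wedge\hat p\in[p^\circ-b\mathbf 1,p^\circ+a\mathbf 1]$ and $p'\vee\hat p\ge p^\circ$. By (2), Proposition 3 and the choice of $\hat p$,

$$g(p')+g(\hat p)\ge g(p'\wedge\hat p)+g(p'\vee\hat p)\ge g(p)+g(\hat p).$$

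This contradicts $g(p')<g(p)$. So there are at most $\beta^+$ upward iterations and, by symmetry, at most $\beta^-$ downward ones. Each of $\beta^\pm$ is at most $K_g^\infty$ by definition. □
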